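\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbf{E}}

\begin{document}

\title{\LARGE \bf A Staircase Trade-off Between Bounded-Round Channel Probing
and Asymptotic Delay in Wireless Networks with I.I.D.\ ON-OFF Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much channel state a scheduler must examine to guarantee small
delay in a downlink with $n$ users, $n$ channels and i.i.d.\ ON-OFF links. Ji,
Gupta, Lin and Shroff determined the optimal decay-rate $I^*(b)$ of the
probability that the largest delay exceeds $b$. They attained it using all $n^2$
link states, and asked for the trade-off between performance and complexity.
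Under their assumptions on the (bounded) arrivals, we determine this trade-off
when complexity is the worst-case number of links probed per time-slot and the
probes are made in a fixed number $r$ of adaptive rounds. For fixed integers
$b\ge k\ge0$, a budget of $\Theta(n^{1+1/(r(k+1))})$ probes is necessary and
sufficient to attain the decay-rate $I^*(b-k)$ at threshold $b$. With
$n^{1+\alpha}$ probes, where $\alpha>0$ and $1/(r\alpha)$ is not an integer, the
best rate-function is exactly $I^*$ shifted by $\lfloor 1/(r\alpha)\rfloor$
time-slots. In particular, a one-round scheduler needs $\Omega(n^2)$ probes to be
delay-optimal, while $\Theta(n^{3/2})$ probes are needed if it is given either a
second round or one more time-slot of delay. The lower bound holds for
randomized policies with unlimited computation, and a randomized policy matches
it. A hybrid version with the same order of budget also stabilizes all but a
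vanishing fraction of the optimal throughput region under finite-state Markov
arrivals.
\end{abstract}

\section{Introduction}

A wireless scheduler is judged by the throughput it supports, the delay it
causes, and the work it does in each time-slot. In a multi-channel (e.g., OFDM)
cell, much of this work precedes any decision: with $n$ users and $n$ channels,
there are $n^2$ time-varying links to be measured and read. This paper is about
the following question: \emph{If only $B$ links can be examined in a time-slot,
what is the best possible delay performance?}

We work in the many-channel many-user regime, in which $n$ tends to infinity.
The delay metric is the \emph{rate-function}, i.e., the exponential decay-rate
in $n$ of the probability that some packet has waited more than $b$ time-slots.

For schedulers that know every link state, this regime is well understood. It
was studied for queue lengths in \cite{bodas09}, and for delay in
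\cite{sharma11}, which proposed the Delay Weighted Matching (DWM) policy. Ji,
Gupta, Lin and Shroff \cite{ji14} identified the optimal rate-function $I^*(b)$.
They showed that it is attained by DWM-$n$, which matches only the $n$ oldest
packets, and built from it a throughput-optimal hybrid policy of complexity
$O(n^{2.5}\log n)$. They closed by asking for an analytical characterization of
the trade-off between performance and complexity. One point of the trade-off was
found in \cite{ji15}: the greedy policy D-SSG, of complexity $2n^2+2n$, is
throughput-optimal and has rate-function at least $I^*(b-1)$. Time-correlated
channels were treated in \cite{qian16}. These works prove no lower bound on
complexity.

Partial channel information has been studied with other objectives. Ouyang and
Ying \cite{ouyang13} showed that $O(n\log(1/\epsilon))$ link states per
time-slot support a $1-\epsilon$ fraction of the throughput region. Overflow
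exponents for a fixed number of users and large buffers are studied in
\cite{gopalan14}. In \cite{bistritz17}, each user measures all of its channels
and reports the best $O(\log n)$, and the objective is the data rate. In the
stochastic matching literature \cite{blum15}, the result closest to ours is that
of Azarmehr, Blum and Vakilian \cite{abv26}. For a constant edge probability,
they find a maximal matching in a random subgraph, with high probability, using
$\lceil1/\epsilon\rceil$ rounds of $\tilde O(n^{1+\epsilon})$ queries. Our
problem differs in that specified packets must be matched, the exponent of the
failure probability must be exact, and unmatched packets carry over to later
time-slots.

We adopt the i.i.d.\ ON-OFF channels and the arrival assumptions of \cite{ji14},
and allow at most $B$ single-link probes in every time-slot, made in a fixed
number $r$ of rounds. Our contributions are as follows.

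First, we prove that if $B=o(n^{1+1/(rk)})$ for an integer $k\ge1$, then no
policy has a rate-function above $I^*(b-k)$. Thus the $n^2$ link states used in
\cite{ji14} cannot be reduced by more than a constant factor, as long as they
are collected in one round.

Second, we design a randomized policy, Sampled DWM-$n$, that attains $I^*(b-k)$
at a given threshold $b$ with $O(n^{1+1/(r(k+1))})$ probes. The two bounds
match, so the best rate-function is a staircase in the exponent of the budget
(Table~\ref{tab:steps}). For example, one round of $O(n^{3/2})$ probes gives the
delay guarantee proved for D-SSG. With $r$ rounds, the optimal value $I^*(b)$ is
attained in worst-case time $n^{1+1/r+o(1)}$ per time-slot.

Finally, we add a second stage to the policy. It keeps the delay guarantee and
the order of the budget, and under finite-state Markov arrivals it stabilizes a
fraction of the optimal throughput region that tends to one. Unlike
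\cite{ji14,ji15}, we do not obtain exact throughput optimality for fixed $n$.

\begin{table}[t]
\centering
\caption{Order of the number of probes per time-slot that is necessary and
sufficient, for fixed $b\ge k$}
\label{tab:steps}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
Target rate-function & $r=1$ & $r=2$ & general $r$\\ \hline
$I^*(b)$ \ ($k=0$) & $n^2$ & $n^{3/2}$ & $n^{1+1/r}$\\
$I^*(b-1)$ \ ($k=1$) & $n^{3/2}$ & $n^{5/4}$ & $n^{1+1/(2r)}$\\
$I^*(b-k)$ & $n^{1+1/(k+1)}$ & $n^{1+1/(2k+2)}$ & $n^{1+1/(r(k+1))}$
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

There are $n$ First-in First-out (FIFO) queues with infinite buffers, one per
user, and $n$ servers, one per channel. A \emph{link} is a pair of a queue and a
server, and in each time-slot it is either ON or OFF. In a time-slot each server
is allocated to at most one queue, and serves one of its packets if their link
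is ON. Several servers may serve the same queue. Packets arrive at the start of
a time-slot and leave at its end.

Let $A_i(t)$ be the number of arrivals to queue $i$ in time-slot $t$, and let
$A(t)=\sum_iA_i(t)$. We write $A_i(s,t)$ and $A(s,t)$ for the sums of these
quantities over the time-slots $s,\dots,t$. Let $W(t)$ be the largest waiting
time of a packet present at the start of time-slot $t$. The delay results use
the following assumptions, which are those of \cite{ji14}.

\begin{assumption}\label{ass:bounded}
The processes $A_i(\cdot)$ are independent copies of a stationary process whose
law does not depend on $n$. It takes values in $\{0,\dots,L\}$, has mean
$p\in(0,1)$, and satisfies $\Prob(A_i(1,t)=Lt)>0$ for all $t\ge1$.
\end{assumption}

\begin{assumption}\label{ass:ld}
For all $\epsilon,\delta>0$ there are $T_B,N_B,I_B>0$ with the following
property. For $t\ge T_B$ and $n\ge N_B$, the probability that
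$|A(\tau)-pn|>\epsilon n$ for more than $\delta t$ of the time-slots
$\tau=1,\dots,t$ is at most $e^{-ntI_B}$.
\end{assumption}

\begin{assumption}\label{ass:channel}
Each link is ON with probability $q\in(0,1)$, independently across links and
time-slots, and independently of the arrivals.
\end{assumption}

Applying Assumption~\ref{ass:ld} with parameters $\delta/2$ and $\delta/(2L)$
shows that for every $\delta>0$ there are $c_0,T_0,N_0>0$ such that
\begin{equation}\label{eq:tail}
\Prob\bigl(A(1,t)>(p+\delta)nt\bigr)\le e^{-c_0nt}
\qquad\text{for } t\ge T_0,\ n\ge N_0.
\end{equation}

We depart from \cite{ji14} in what the scheduler knows about the channels.

\begin{definition}
An \textbf{$(r,B)$-policy} performs $r$ rounds of probing in each time-slot,
after the arrivals. In a round, it announces a set of links and learns their
current states. On every sample path, the sizes of the $r$ sets sum to at most
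$B$. It then allocates the servers, and may use links that it has not probed.
Its decisions may be randomized, and may depend on the arrivals so far, on all
link states of earlier time-slots, and on the answers of earlier rounds.
\end{definition}

A probe can be a measurement of one link, or a read of one entry of a stored
channel matrix. The policies of \cite{sharma11,ji14,ji15} are
$(1,n^2)$-policies. The budget is a hard limit, such as the capacity of a
control channel. The definition does not cover budgets that hold only on
average, or reports that summarize many links at once as in \cite{bistritz17}.

The system starts empty, and we let $P_n(b)=\limsup_{t\to\infty}\Prob(W(t)>b)$
for integers $b\ge0$. This is the steady-state probability whenever the law of
$W(t)$ converges. For a sequence of policies indexed by $n$, let
\[
\underline I(b)=\liminf_{n\to\infty}\frac{-1}{n}\log P_n(b),\qquad
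\overline I(b)=\limsup_{n\to\infty}\frac{-1}{n}\log P_n(b).
\]
When the two agree, their common value is the rate-function. Throughout, $r$,
$k$, $b$, $q$ and the arrival law are fixed as $n\to\infty$.

\section{An Upper Bound on the Rate-Function Under a Probing Budget}

We first recall the optimum under full information. Let
$I_X=\log\frac1{1-q}$, and for integer $t\ge1$ and real $x$ let
\[
I_A(t,x)=\sup_{\theta\ge0}\bigl[\theta(t+x)-\log\Expect e^{\theta A_i(1,t)}\bigr].
\]
By Assumption~\ref{ass:bounded}, this convex function of $x$ is finite, and
hence continuous, for $x<(L-1)t$. The Chernoff bound gives
$\Prob(A(1,t)\ge n(t+x))\le e^{-nI_A(t,x)}$, and by Cram\'er's theorem this
exponent is exact for $0\le x<(L-1)t$. For integers $x,b\ge0$, define
\begin{align}
J(x)&=\inf\{I_A(t,x): t\ge1,\ t+x<Lt\},\notag\\
I^*(b)&=\min\Bigl\{(b+1)I_X,\ \min_{0\le c\le b}\bigl[J(b-c)+cI_X\bigr]\Bigr\},
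\label{eq:Istar}
\end{align}
where $\inf\emptyset=\infty$. We set $I^*(b)=0$ for $b<0$. This is the optimal
rate-function of \cite{ji14}.\footnote{The formula in \cite{ji14} has further
terms $I_A(t,b-c)+(c+1)I_X$ with $b-c=(L-1)t\ge1$. Each is at least
$J(b-c-1)+(c+1)I_X$, so they do not change the minimum.} The next lemma, proved
in Appendix~\ref{app:strict}, shows that every shift of the threshold is a
strict loss.

\begin{lemma}\label{lem:strict}
Under Assumptions~\ref{ass:bounded}--\ref{ass:channel}, we have
$I^*(b)>I^*(b-1)$ for all $b\ge0$.
\end{lemma}

We can now state the limit that a probing budget imposes.

\begin{theorem}\label{thm:ub}
Let Assumptions~\ref{ass:bounded}--\ref{ass:channel} hold, let $r,k\ge1$ be
integers, and let $B_n=o(n^{1+1/(rk)})$. Then every sequence of
$(r,B_n)$-policies satisfies
\[
\overline I(b)\le I^*(b-k)\qquad\text{for all } b\ge0.
\]
The same holds along any subsequence of values of $n$. It also holds for $k=0$
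with no restriction on $B_n$.
\end{theorem}

The case $k=0$ is the bound of \cite{ji14}. There, a packet is held back for one
time-slot by turning all $n$ links of its queue OFF, at a cost of $I_X$ in the
exponent. Under a budget there is a cheaper way. Suppose that $\Omega(n)$ queues
hold old packets. In each round, the least probed $1/f$ fraction of them receive
at most $B/f$ probes. If these probes all fail, the scheduler has found no ON
link for these queues, and we can repeat the argument on them. With
$f\approx n^{1/(rk)}$, this goes on for $k$ time-slots and involves only $o(n)$
probed links. Adversaries of this kind are familiar from parallel comparison
problems \cite{valiant75}. The next lemma makes the argument precise, and also
accounts for transmissions on unprobed links.

\begin{lemma}\label{lem:starve}
Consider an $(r,B)$-policy under Assumption~\ref{ass:channel}, and integers
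$f,m\ge1$ and $k,c\ge0$. Let a set of $(f^rm)^k$ queues be chosen from the
history up to the arrivals of time-slot $\tau$. Given this history, with
probability at least
\[
(1-q)^{kB/f+kn/m+cn},
\]
one of these queues receives no service in the time-slots
$\tau,\dots,\tau+k+c-1$.
\end{lemma}

Lemma~\ref{lem:starve} and Theorem~\ref{thm:ub} are proved in
Appendix~\ref{app:ub}.

\section{Achieving the Upper Bound}

\subsection{The Sampled DWM-$n$ Policy}

We order packets as in \cite{ji14}: by arrival time-slot, then by position among
the packets that arrived to the same queue in that time-slot, and then by queue
index. Earlier packets in this order are called older. In a given time-slot, let
$X$ be the set of the $n$ oldest packets, or of all packets if there are fewer.
A \emph{prefix} of $X$ consists of its $y$ oldest packets, for some $y$.

Let $G_j$ be the bipartite graph in which a packet of $X$ is adjacent to a
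server if the link between its queue and that server was found ON in rounds
$1,\dots,j$. Give the $i$-th oldest packet the weight $n+1-i$. Let $M_j$ be a
matching in $G_j$ that maximizes the total weight of the matched packets, and
let $M_0$ be empty.

The policy has integer parameters $r\ge1$, $k\ge0$ and $\beta\ge1$. Put
\[
R=r(k+1),\qquad d=\lceil n^{1/R}\rceil .
\]

\noindent\textbf{Sampled DWM-$n$ policy:} In each round $j=1,\dots,r$, do the
following.
\begin{enumerate}
\item For $\ell=1,\dots,R$, let $U_\ell$ be the $d^\ell$ oldest packets of $X$
that $M_{j-1}$ leaves unmatched. Let $V_\ell$ be the $d^\ell$ lowest-indexed
servers that it leaves unmatched. If there are fewer, take all of them.
\item Select every link of the queues that hold $U_1$, and every link of the
servers in $V_1$.
\item For $\ell=2,\dots,R$, draw $\beta nd$ independent uniform samples from
$U_\ell\times\{\text{servers}\}$, and $\beta nd$ from
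$\{\text{queues}\}\times V_\ell$, skipping empty sets. Select the corresponding
links.
\item Probe the selected links together, and compute $M_j$.
\end{enumerate}
After round $r$, allocate the servers according to $M_r$.

The policy makes at most $2\beta rRnd\le4\beta rR\,n^{1+1/R}$ probes per
time-slot. It respects FIFO order, since packets of one queue have the same
neighbors. For $r=1$ and $k=0$ it is DWM-$n$.

\subsection{Rate-Function Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:ach}
Let Assumptions~\ref{ass:bounded}--\ref{ass:channel} hold, and fix integers
$r\ge1$ and $b\ge k\ge0$. There is a constant $\beta_0$, independent of $n$,
such that Sampled DWM-$n$ with $\beta=\beta_n\ge\beta_0$ satisfies
\[
\underline I(b)\ge I^*(b-k).
\]
This remains true if the servers left unmatched by $M_r$ serve further packets.
\end{theorem}

The idea is that each round divides the number of unmatched packets in every
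prefix by $d$. After $R-1$ rounds, spread over $k+1$ time-slots, at most $d$
packets of the original prefix are left, and the policy can afford to probe all
of their links. Different scales $\ell$ work on packets of different ages at the
same time, so about $n$ packets are still served per time-slot.

The exact exponent requires more care when a burst fills the servers exactly,
since a loss of even one server could then cause a violation. This is why the
policy samples around unmatched servers as well as unmatched packets.

For the analysis, fix constants $H\ge1$ and $\eta\in(0,1)$, and put
$\epsilon_n=d^{-1/3}$, which tends to $0$. A set of packets is \emph{spread} if
it has at most $H$ packets in each queue.

\begin{definition}
A time-slot is \textbf{good} if the following hold for every spread set
$F\subseteq X$ and every set $Z$ of servers. Otherwise it is \textbf{bad}.
\begin{itemize}
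\item[(G1)] Every queue and every server has more than $\epsilon_nn$ ON links.
\item[(G2)] For every round $j$ and every $2\le\ell\le R$, the graph $G_j$ has
an edge between $F$ and $Z$ whenever the sets $U_\ell,V_\ell$ of that round
satisfy
\[
|F\cap U_\ell|\ge\eta d^{\ell-1},\ |Z|\ge n/2
\qquad\text{or}\qquad
|Z\cap V_\ell|\ge\eta d^{\ell-1},\ |F|\ge n/2 .
\]
\item[(G3)] The graph $G_1$ has an edge between $F$ and $Z$ whenever
$|F|,|Z|\ge\epsilon_nn$.
\end{itemize}
\end{definition}

The first lemma below bounds the probability of a bad time-slot by that of
disconnecting one queue, up to a subexponential factor. The second describes the
service in a good time-slot.

\begin{lemma}\label{lem:good}
Under Assumption~\ref{ass:channel}, there are a constant $\beta_0(q,H,\eta)$ and
a deterministic sequence $\theta_n=e^{-nI_X+o(n)}$ with the following property.
If $\beta\ge\beta_0$, then, given all arrivals and all earlier time-slots, a
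time-slot is bad with probability at most $\theta_n$.
\end{lemma}

\begin{lemma}\label{lem:slot}
Let $Y$ be a spread prefix of $X$ in a good time-slot.
\begin{itemize}
\item[(a)] If $|Y|\le d^{r(i+1)}$ with $1\le i\le k$, then $M_r$ leaves at most
$\eta d^{ri}$ packets of $Y$ unmatched.
\item[(b)] If $|Y|\le d^r$, and either $|Y|\le(1-\epsilon_n)n$ or the packets of
$Y$ lie in distinct queues, then $M_r$ matches all of $Y$.
\end{itemize}
\end{lemma}

We prove the two lemmas in Appendices~\ref{app:good} and \ref{app:slot}, and
derive Theorem~\ref{thm:ach} from them in Appendix~\ref{app:ach}.

\subsection{The Trade-off}

Combining Theorems~\ref{thm:ub} and \ref{thm:ach} gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bounded}--\ref{ass:channel} hold, and fix integers
$r\ge1$ and $k\ge0$.
\begin{enumerate}
\item Suppose that $B_n/n^{1+1/(r(k+1))}\to\infty$ and, if $k\ge1$, that
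$B_n=o(n^{1+1/(rk)})$. Then the largest rate-function of $(r,B_n)$-policies is
$I^*(b-k)$, and one sequence of policies attains it for all $b\ge0$. In
particular, this applies to $B_n=\lceil n^{1+\alpha}\rceil$ with
$k=\lfloor1/(r\alpha)\rfloor$, if $\alpha>0$ and $1/(r\alpha)$ is not an
integer.
\item For each fixed $b\ge k$, a budget $B_n=O(n^{1+1/(r(k+1))})$ suffices for
$\underline I(b)\ge I^*(b-k)$, and $B_n=\Omega(n^{1+1/(r(k+1))})$ is necessary.
\item If $B_n\le n^{1+o(1)}$, then every sequence of $(r,B_n)$-policies has
rate-function zero at every threshold.
\end{enumerate}
\end{theorem}

The computation that the policy needs is almost linear in its number of probes.

\begin{proposition}\label{pro:time}
For constant $\beta$, Sampled DWM-$n$ can be implemented in worst-case time
$n^{1+1/R+o(1)}$ per time-slot, if a random draw and a comparison of time stamps
each take unit time.
\end{proposition}

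Both statements are proved in Appendix~\ref{app:main}. When the channel matrix
is already in memory, as \cite{ji14} assumes, additional rounds need no
additional feedback. Taking $k=0$ and $r$ large then attains $I^*(b)$ in
worst-case time $O(n^{1+\epsilon})$, for any fixed $\epsilon>0$.

\section{Hybrid Policies}

Like DWM-$n$, the sampled policy can leave useful servers idle. We reduce this
waste by combining the two-stage design of \cite{ji14} with the idea of
\cite{ouyang13} of spending feedback on the queues of largest weight.

\noindent\textbf{Hybrid policy:} Rank the queues by the age of their
head-of-line packets, oldest first and empty queues last. In round 1, also probe
all links of the first $d$ queues, and keep these answers for stage 2. In stage
1, run Sampled DWM-$n$. In stage 2, allocate each unmatched server to the
highest-ranked of these $d$ queues to which it has an ON link, if there is one.

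Let $\Lambda^*$ be the set of arrival rate vectors that some policy with full
channel information stabilizes. As in \cite{andrews04,ji14}, the system is
\emph{stable} if its Markov chain has a finite set of positive recurrent states
that is reached with probability one from every initial state.

\begin{theorem}\label{thm:hybrid}
The hybrid policy uses $r$ rounds and at most $(4\beta rR+2)n^{1+1/R}$ probes,
and it has the delay guarantee of Theorem~\ref{thm:ach}. Further, fix $n$ and
let Assumption~\ref{ass:channel} hold. Let the arrival vector be a function of a
finite irreducible Markov chain, with rates $\lambda_i>0$. Then the system is
stable whenever $\lambda$ is strictly inside $(1-(1-q)^d)\Lambda^*$.
\end{theorem}

The proof is in Appendix~\ref{app:hybrid}. For $r=1$, some loss of throughput is
unavoidable. A server with $x$ probed links succeeds with probability at most
$1-(1-q)^{x+1}$, so by concavity the total throughput is at most
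$n(1-(1-q)^{B/n+1})$. If $B<n(n-1)$, this is below the full-information value
$n(1-(1-q)^n)$.

\section{Conclusion}

For i.i.d.\ ON-OFF channels, the arrivals of \cite{ji14}, and a fixed number of
probing rounds, we showed that a hard probing budget between two consecutive
critical orders shifts the optimal delay rate-function by a whole number of
time-slots. We also located each critical budget up to a constant factor.

Several questions remain. We have not determined the rate-function inside a
step, at budgets $\gamma n^{1+1/(rk)}$ with $\gamma$ of moderate size. Our
constant $\beta_0$ is large, and the results say nothing about small $n$. It
would also be interesting to treat time-correlated channels, where a probe
carries information about later time-slots.

\appendices

\section{Proof of Lemma~\ref{lem:strict}}\label{app:strict}

If $L=1$, then $I^*(b)=(b+1)I_X$. Let $L>1$. By \eqref{eq:tail} with
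$p+\delta<1$ and Cram\'er's theorem, $I_A(t,x)\ge I_A(t,0)\ge c_0t$ for $x\ge0$
and $t\ge T_0$. Hence the infimum defining $J(x)$ is attained. The convex
function $I_A(t,\cdot)$ vanishes at $(p-1)t<0$ and is positive to the right of
this point. It is therefore positive and strictly increasing on $[0,(L-1)t)$,
which gives $0<J(0)<J(1)<\cdots$.

By \eqref{eq:Istar}, $I^*(b)=\min\{J(b),I^*(b-1)+I_X\}$. Both terms exceed
$I^*(b-1)$, because $J(0)>0$ and $J(b)>J(b-1)\ge I^*(b-1)$ for $b\ge1$.

\section{Proofs of Lemma~\ref{lem:starve} and Theorem~\ref{thm:ub}}\label{app:ub}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:starve}]
Condition also on all arrivals and on the internal randomness of the policy. We
maintain a shrinking set of candidate queues, initially the given set, and we
mark links. Links in different time-slots count as different.

In each of the first $k$ time-slots, proceed as follows. Whenever the policy
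announces a round, split the candidates into $f$ equal parts. Keep the part with
the fewest announced links, and mark those links. When the policy announces its
allocation, split the candidates into $m$ equal parts. Keep the part with the
fewest allocated links, and mark those links. After $k$ time-slots one candidate
is left. Mark all of its links in the next $c$ time-slots.

At most $N=kB/f+kn/m+cn$ links are marked. If they are all OFF, then the last
candidate receives no service in the $k+c$ time-slots.

Reveal the link states in time order. At each step, reveal the newly marked
links first, one at a time, and then the other announced links. At the end of a
time-slot, reveal its remaining links. A newly marked link has not yet been
revealed: had it been probed in an earlier round, it would have been marked
then, since its queue was kept. So it is OFF with conditional probability $1-q$.

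Consider the process that equals $(1-q)^{-i}$ if $i$ marked links have been
revealed and all are OFF, and equals $0$ once a marked link is ON. It is a
martingale with mean one. Hence
$1\le(1-q)^{-N}\Prob(\text{all marked links are OFF})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ub}]
Shift time so that we observe $W(0)$, with the system started before all the
time-slots used below. Call a packet \emph{tagged} if it arrives no later than
time-slot $-b-1$. Then $W(0)>b$ if and only if a tagged packet is present at the
end of time-slot $-1$.

Fix $a>0$ and an integer $m\ge1$. For $k\ge1$, take
$f=\lfloor(an/m^k)^{1/(rk)}\rfloor$, so that $(f^rm)^k\le an$ and $B_n/f=o(n)$.
For $k=0$, take $f=1$. Suppose that at least $an$ queues hold tagged packets
after the arrivals of time-slot $\tau$. By Lemma~\ref{lem:starve}, a tagged
packet survives time-slot $\tau+k+c-1$ with conditional probability at least
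\begin{equation}\label{eq:survive}
\exp\bigl(-n(c+k/m)I_X-o(n)\bigr).
\end{equation}
We apply this to two types of events.

\textbf{Event 1: typical arrivals.} With probability tending to one,
$A(-b-1)\ge pn/2$, and then at least $pn/(2L)$ queues hold tagged packets. Use
\eqref{eq:survive} with $\tau=-b-1$ and $c=\max\{b+1-k,0\}$, and let
$m\to\infty$. This gives $\overline I(b)\le\max\{b+1-k,0\}I_X$, which settles
the case $b<k$.

\textbf{Event 2: a burst.} Let $0\le c\le b-k$ and $x=b-k-c$. Choose $t\ge1$ and
$\delta>0$ with $t+x+\delta<Lt$, and suppose that
$A(-b-t,-b-1)\ge n(t+x+\delta)$. At most $n(t+x)$ packets are served in the
time-slots $-b-t,\dots,-k-c-1$. So at least $\delta n$ packets of the burst are
present in time-slot $-k-c$, and they occupy at least $\delta n/(Lt)$ queues.
Cram\'er's theorem and \eqref{eq:survive} with $\tau=-k-c$ give
\[
\overline I(b)\le I_A(t,x+\delta)+(c+k/m)I_X .
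\]
Let $m\to\infty$ and $\delta\to0$, and take the infimum over $t$. We obtain
$\overline I(b)\le J(b-k-c)+cI_X$.

Together these bounds give $\overline I(b)\le I^*(b-k)$. The argument is
unchanged along a subsequence.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

Condition (G1) fails with probability at most
$2n\binom{n}{\lfloor\epsilon_nn\rfloor}(1-q)^{(1-\epsilon_n)n}=e^{-nI_X+o(n)}$.

Put $\kappa=I_X+\log4$ and $\beta_0=4H\kappa/(q\eta)$. A \emph{rectangle} is the
set of links between a set of queues and a set of servers. Call the channel
matrix \emph{dense} if, in every rectangle with at least $8\kappa n/q$ links, at
least a fraction $q/2$ of the links are ON. By the Chernoff bound, a given such
rectangle violates this with probability at most $e^{-\kappa n}$. There are at
most $4^n$ rectangles, so the matrix is dense except with probability
$e^{-nI_X}$. From now on we fix a dense matrix, so that only the samples are
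random.

For (G2), fix $j$, $\ell$, the samples of earlier rounds, and a pair $(F,Z)$
that satisfies one of the two alternatives. In the first, consider the rectangle
between the queues of $F\cap U_\ell$ and $Z$. In the second, consider the
rectangle between the queues of $F$ and $Z\cap V_\ell$. Since $F$ is spread, the
rectangle has at least $\eta d^{\ell-1}n/(2H)$ links. This exceeds $8\kappa n/q$
for large $n$, so at least $q\eta d^{\ell-1}n/(4H)$ of them are ON.

A sample of the corresponding kind in step 3 selects any given link of the
rectangle with probability at least $1/(d^\ell n)$. Hence all $\beta nd$ samples
miss its ON links with probability at most
\[
\Bigl(1-\frac{q\eta}{4Hd}\Bigr)^{\beta nd}\le e^{-\beta q\eta n/(4H)}\le e^{-\kappa n}.
\]
Since $|X|\le n$, there are at most $4^n$ pairs $(F,Z)$. So (G2) fails with
probability at most $rRe^{-nI_X}$.

For (G3), the rectangle between the queues of $F$ and $Z$ has at least
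$\epsilon_n^2n^2/H\ge n^{4/3}/H$ links. For large $n$, at least
$q\epsilon_n^2n^2/(2H)$ of them are therefore ON. In round 1 we have $U_R=X$. If
$R=1$, step 2 probes the whole rectangle. If $R\ge2$, each sample from
$U_R\times\{\text{servers}\}$ selects one of these ON links with probability at
least $q\epsilon_n^2/(2H)$. All the samples miss with probability at most
$\exp(-qnd^{1/3}/(2H))$, which is below $e^{-\kappa n}$ for large $n$. So (G3)
fails with probability at most $e^{-nI_X}$. Adding the four failure
probabilities proves the lemma.

\section{Proof of Lemma~\ref{lem:slot}}\label{app:slot}

Let $u_j$ be the number of packets of $Y$ that $M_j$ leaves unmatched, and let
$N_j(F)$ be the set of neighbors of $F$ in $G_j$. The subsets of $X$ that can be
matched in $G_j$ are the independent sets of a transversal matroid. Its unique
maximum-weight basis is found greedily, oldest packet first \cite{schrijver03}.
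Hence $M_j$ matches as many packets of the prefix $Y$ as any matching in $G_j$
does. The deficiency form of Hall's theorem then gives
\[
u_j=\max_{F\subseteq Y}\bigl(|F|-|N_j(F)|\bigr).
\]

Suppose that $u_{j-1}\le d^\ell$, where $1\le\ell\le R$. Let $F$ attain the
maximum above, and let $Z$ be the set of servers outside $N_j(F)$. Then $G_j$
has no edge between $F$ and $Z$, and $|F|+|Z|=n+u_j$. We claim that in round
$j$,
\begin{equation}\label{eq:both}
|F\cap U_\ell|\ge u_j\qquad\text{and}\qquad|Z\cap V_\ell|\ge u_j .
\end{equation}

The matching $M_{j-1}$ matches packets of $F$ only into $N_j(F)$, which has
$|F|-u_j$ servers. So it leaves at least $u_j$ packets of $F$ unmatched. They
lie in $U_\ell$, because $Y$ is a prefix and $u_{j-1}\le d^\ell$. This is the
first inequality.

On the other hand, $M_{j-1}$ matches at least $|F|-u_{j-1}$ packets of $F$. So
it leaves at most $u_{j-1}-u_j$ servers of $N_j(F)$ unmatched. As $|X|\le n$, it
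leaves at least $u_{j-1}$ servers unmatched in total, and thus
$|V_\ell|\ge u_{j-1}$. At least $u_j$ servers of $V_\ell$ therefore lie in $Z$,
which proves \eqref{eq:both}.

One of $F$ and $Z$ has size at least $n/2$. By \eqref{eq:both} and (G2),
\begin{equation}\label{eq:contract}
u_{j-1}\le d^\ell\ \Longrightarrow\ u_j<\eta d^{\ell-1},\qquad 2\le\ell\le R.
\end{equation}
Since $u_0=|Y|$, applying \eqref{eq:contract} in all $r$ rounds proves (a).

For (b), applying \eqref{eq:contract} in the first $r-1$ rounds gives
$u_{r-1}\le d$. Suppose that $u_r>0$, and take $F$ and $Z$ for $j=r$ and
$\ell=1$. By \eqref{eq:both}, some queue of $F$ and some server of $Z$ had all
their links probed. Condition (G1) for this queue gives
$|F|>|N_r(F)|>\epsilon_nn$. Then (G3) gives $|Z|<\epsilon_nn$, so
$|F|>(1-\epsilon_n)n$. This is impossible if $|Y|\le(1-\epsilon_n)n$. If instead
the packets lie in distinct queues, then the fully probed server of $Z$ has more
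than $(1-\epsilon_n)n$ OFF links, contradicting (G1).

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

The accounting of bursts against lost time-slots follows \cite{sharma11,ji14},
and a small set of leftover packets is carried forward as in \cite{ji15}. We
give the full argument and use no result from those papers.

Put $\delta=(1-p)/4$, so that $p+\delta=1-3\delta$, and take $c_0,T_0$ from
\eqref{eq:tail}. Let $c_1=\min\{c_0,\delta I_X/2\}$ and
$g=\lceil(k+1)/\delta\rceil$. Choose a multiple $T$ of $g$, and then $H$ and
$\eta$, so that
\[
T\ge\max\Bigl\{T_0,\ \frac g\delta,\ \frac{(b+1)I_X}{c_1}\Bigr\},\qquad
H=2LT,\qquad \eta=\frac1{2T+b+2}.
\]
Take $\beta_0$ from Lemma~\ref{lem:good}. Define
\[
\Delta=\lfloor\eta d^{rk}\rfloor,\qquad
\nu=\begin{cases}n,&k\ge1,\\ \lfloor(1-\epsilon_n)n\rfloor,&k=0.\end{cases}
\]
Note that $\Delta<d^{rk}=o(n)$, and that $\Delta=0$ if $k=0$. Throughout, $n$ is
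large. In particular, $\nu-\Delta\ge(1-\delta)n$.

Consider the packets that arrive no later than some given time-slot. Those of
them that are present are always the oldest in the system. As long as they form
a spread set, Lemma~\ref{lem:slot} has the following consequences.
\begin{itemize}
\item[(D1)] If $y$ of them are present after the arrivals of a good time-slot,
then at most $\max\{y-\nu,0\}+\Delta$ remain at its end. To see this, apply the
lemma to the oldest $\min\{y,\nu\}$ of them, using (a) with $i=k$ if $k\ge1$,
and (b) if $k=0$.
\item[(D2)] If they have all arrived and fewer than $d^{rk}$ remain, then none
remains after $k$ more good time-slots. For $k=0$ this is trivial. For $k\ge1$,
apply (a) with $i=k-1,\dots,1$, and then (b).
\end{itemize}
A \emph{layer} is the set of packets with a given arrival time-slot and a given
position among that time-slot's arrivals to their queue. Its packets lie in
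distinct queues. So part (b) also gives the following property, which plays the
role of the perfect-matching policy in \cite{ji14}.
\begin{itemize}
\item[(D3)] If $k=0$, a good time-slot empties the oldest nonempty layer.
\end{itemize}
Additional service by unmatched servers does not affect (D1)--(D3).

Shift time so that we observe $W(0)$, with the system started empty at an
arbitrary earlier time. Time-slots before the start count as good, and
$A(\cdot,\cdot)$ still denotes the stationary process, which bounds the actual
arrivals. A packet is tagged if it arrives no later than $-b-1$. By
Lemma~\ref{lem:good}, given the arrivals, any $c$ specified time-slots are all
bad with probability at most $\theta_n^c$.

Call an interval of $h$ time-slots \emph{normal} if it has at most
$(1-3\delta)nh$ arrivals and at least $(1-\delta)h$ good time-slots. For
$h\ge T$, it fails to be normal with probability at most
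$e^{-c_0nh}+2^h\theta_n^{\delta h}\le2e^{-c_1nh}$. Let $\mathcal N$ be the event
that every interval of length at least $T$ that ends at $-b-1$, $-b-T-1$ or
$-b-T-g-1$ is normal. Then
\begin{equation}\label{eq:normal}
\Prob(\mathcal N^c)\le12e^{-c_1nT}\le12e^{-n(b+1)I_X}.
\end{equation}
Parts 1 and 2 concern a fixed sample path in $\mathcal N$.

\textbf{Part 1: very old packets have left.} For $i\ge0$, let
$\sigma_i=-b-T-ig$, and let group $i$ consist of the packets arriving in
$[\sigma_{i+1},\sigma_i-1]$. Let $m\ge0$ be the smallest index such that all
groups $i>m$ have left before time-slot $\sigma_m$. It exists because the system
starts empty. We claim that $mg<T$.

Consider a time-slot in $[\sigma_{i+1},\sigma_i-1]$ with $0\le i<m$. By the
minimality of $m$, a packet of some group with index above $i$ is present. So
the oldest nonempty group has an index in $\{1,\dots,m\}$, and it has fully
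arrived. Charge the time-slot to this group.

Each group is spread, since $Lg\le H$. By (D1), a charged good time-slot that
starts with more than $\nu$ packets of the group removes at least $(1-\delta)n$
of them. Once at most $\nu$ remain, (D1) and (D2) show that $k+1$ more good
time-slots empty the group. A group of $a$ packets is thus charged at most
$a/((1-\delta)n)+k+1$ good time-slots.

If $mg\ge T$, then the intervals $[\sigma_m,\sigma_0-1]$ and
$[\sigma_{m+1},\sigma_1-1]$ are normal. Summing over the groups $1,\dots,m$ and
using $k+1\le\delta g$, we get
\[
(1-\delta)mg\le\frac{1-3\delta}{1-\delta}\,mg+\delta mg .
\]
This says that $(1-2\delta)(1-\delta)\le1-3\delta$, which is false.

Hence $mg\le T-g$. Put $\sigma=\sigma_m$. From time-slot $\sigma$ on, every
tagged packet present arrived in $[\sigma-g,-b-1]\subseteq[-b-2T,-b-1]$. So the
tagged packets present form a spread set, and (D1) and (D2) apply to them.

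\textbf{Part 2: a violation requires a burst or many bad time-slots.} Call a
time-slot at or after $\sigma$ a \emph{reset} if at most $\Delta$ tagged packets
are present at its end. By (D1), a good time-slot that is not a reset serves at
least $\nu-\Delta$ tagged packets.

There is a reset in $[\sigma,-b-1]$. Otherwise, with $h=-b-\sigma\ge T$ and
$g\le\delta h$, normality would give
\[
(1-\delta)^2nh\le A(\sigma-g,-b-1)\le(1-3\delta)(1+\delta)nh,
\]
which is false.

Now suppose that $W(0)>b$, and that at most $b-k$ time-slots of $[-b-2T,-1]$ are
bad. Then $[-b-1,-1]$ contains at least $k+1$ good time-slots. Let $\tau$ be the
one that is followed by exactly $k$ others. By (D2), at least $d^{rk}$ tagged
packets remain at the end of $\tau$. No tagged packet arrives after $-b-1$, so
there is no reset in $[-b-1,\tau]$.

The last reset before $\tau$ is therefore a time-slot $-b-t-1$ with
$1\le t\le2T$. Let $c\le b-k$ be the number of bad time-slots in $[-b-t,-1]$.
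The number of good time-slots in $[-b-t,\tau]$ is $\gamma=t+b-k-c$, and none of
them is a reset. Counting the tagged packets at the end of $\tau$ gives
\[
d^{rk}\le\Delta+A(-b-t,-b-1)-(\nu-\Delta)\gamma .
\]
Since $(\gamma+1)\Delta\le(2T+b+1)\eta d^{rk}<d^{rk}$, it follows that
\begin{equation}\label{eq:burst}
A(-b-t,-b-1)>\nu\,(t+b-k-c).
\end{equation}

We also have
\begin{equation}\label{eq:interior}
t+b-k-c<Lt .
\end{equation}
For $k\ge1$, this follows from \eqref{eq:burst}, because $\nu=n$ and at most
$Ltn$ packets arrive in $t$ time-slots. For $k=0$, the system is empty at the
reset, so the later tagged packets form at most $Lt$ layers. By (D3), each of
the $\gamma$ good time-slots empties one of them, and at least one is still
nonempty at the end of $\tau$. Hence $\gamma<Lt$.

\textbf{Part 3: the union bound.} On $\mathcal N$, a violation requires either
$b-k+1$ bad time-slots in $[-b-2T,-1]$, or $c$ bad time-slots there together
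with \eqref{eq:burst} and \eqref{eq:interior}. Therefore
\[
\Prob(W(0)>b)\le\Prob(\mathcal N^c)+2^{2T+b}\Bigl[\theta_n^{\,b-k+1}
+\sum_{t,c}\theta_n^{\,c}\,\Prob\bigl(A(1,t)>\nu(t+b-k-c)\bigr)\Bigr],
\]
where the sum is over the pairs $1\le t\le2T$, $0\le c\le b-k$ that satisfy
\eqref{eq:interior}. For each such pair, $I_A(t,\cdot)$ is continuous at
$b-k-c$. Since $\nu/n\to1$, the Chernoff bound shows that the corresponding term
is at most $\exp(-n[J(b-k-c)+cI_X]+o(n))$. With \eqref{eq:normal} and
\eqref{eq:Istar}, we obtain
\[
\Prob(W(0)>b)\le e^{-nI^*(b-k)+o(n)},
\]
uniformly in the starting time. This proves the theorem.

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{pro:time}}
\label{app:main}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
In part 1, the upper bound is Theorem~\ref{thm:ub}. For achievability, take
$\beta_n=\lfloor B_n/(4rRn^{1+1/R})\rfloor$. This tends to infinity, so
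Theorem~\ref{thm:ach} applies to every $b\ge k$. For $b<k$ the target is zero.

In part 2, sufficiency is Theorem~\ref{thm:ach} with constant $\beta$. If
$B_n=o(n^{1+1/(r(k+1))})$ along some subsequence, then Theorem~\ref{thm:ub},
with $k+1$ in place of $k$, gives $\underline I(b)\le I^*(b-k-1)$. By
Lemma~\ref{lem:strict}, this is less than $I^*(b-k)$.

Part 3 is Theorem~\ref{thm:ub} with $k=b+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:time}]
A heap on the queues lists $X$ in order in time $O(n\log n)$. Steps 1--3 take
time $O(n^{1+1/R})$. To compute $M_j$, build a network with unit-capacity arcs
from a source to each packet of $X$, from each packet to its queue, along each
link found ON, and from each server to a sink. The arc into a packet costs minus
its weight, and the other arcs cost zero. Add a zero-cost arc of capacity $n$
from the source to the sink. An integral minimum-cost flow of value $n$ gives
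$M_j$.

The network has $m=O(n^{1+1/R})$ arcs. By \cite{brand23}, an exact minimum-cost
flow with polynomially bounded integral demands, costs and capacities can be
computed deterministically in time $m^{1+o(1)}$. There are $r$ such computations
in a time-slot.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:hybrid}}\label{app:hybrid}

Stage 2 adds $nd\le2n^{1+1/R}$ probes and uses only unmatched servers. This
gives the budget and the delay guarantee.

For stability we use the fluid limit method, as in \cite{andrews04,ji14}. Let
$Q_i$ be the length of queue $i$, and let $W_i$ be its head-of-line delay (zero
if it is empty). The Markov state $\mathcal X$ consists of the state of the
arrival chain and the delays and arrival positions of the waiting packets. Put
$\|\mathcal X\|=\sum_i(Q_i+W_i)$, and note that there are finitely many states
of each norm. By the stability criterion used in those papers, it suffices to
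find an integer $T$ such that $\Expect\|\mathcal X(xT)\|/x\to0$ along every
sequence of initial states of norm $x\to\infty$.

Let $\mu_m=n(1-(1-q)^{\min\{m,d\}})$. No policy can serve a set $E$ of queues at
a rate above $n(1-(1-q)^{|E|})$, and $1-(1-q)^d$ times this rate is at most
$\mu_{|E|}$. So the hypothesis gives a $\zeta>0$ such that
\begin{equation}\label{eq:slack}
(1+\zeta)\sum_{i\in E}\lambda_i\le\mu_{|E|}\qquad\text{for all nonempty } E.
\end{equation}
Let $s_0=2/q$, and take an integer $T>s_0(1+1/\zeta)$.

Index the rows of each channel matrix by the current ranks of the queues, which
does not change the law of the system. Let $K_m(\tau)$ be the number of servers
with an ON link to one of the first $\min\{m,d\}$ queues in time-slot $\tau$.
These variables are i.i.d.\ over time, with mean $\mu_m$. Passing to a
subsequence, we may assume that all initial states share the same state of the
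arrival chain, and use the same arrivals and matrices for all of them. Fix a
sample path on which the strong law of large numbers holds for the arrivals, for
each $K_m$, and for the indicator of $K_1>0$.

The oldest packet lies in $U_1$ in round 1, so it is served whenever $K_1>0$.
This event has probability at least $q$. For large $x$, all initial packets have
therefore left before time $\lfloor s_0x\rfloor$. At later times $\tau$ we have
$W_i(\tau)\le\tau$ and, by FIFO order,
\[
A_i(\tau-W_i(\tau)+1,\tau)\le Q_i(\tau)\le A_i(\tau-W_i(\tau),\tau).
\]
The queue lengths have bounded increments. So every subsequence has a further
subsequence along which $Q_i(\lfloor xs\rfloor)/x$ converges uniformly on
$[s_0,T]$ to a Lipschitz function, which we write as $\lambda_iw_i(s)$. By the
last display, $W_i(\lfloor xs\rfloor)/x\to w_i(s)$ uniformly. Let
$w=\max_iw_i$, and note that $w(s_0)\le s_0$.

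Consider an $s$ at which $w(s)>0$ and at which $w$ and all the $w_i$ are
differentiable. Let $E=\{i:w_i(s)=w(s)\}$, so that $w_i'(s)=w'(s)$ for $i\in E$.
Take $x$ large, and consider the time-slots whose scaled time is in a small
neighborhood of $s$. In these time-slots each queue of $E$ holds more than $n$
packets. Its first $n$ packets arrived within $o(x)$ time-slots of each other,
so they are older than all packets outside $E$.

Hence all of $X$ lies in the queues of $E$, and these queues have the top ranks.
Every server counted by $K_{|E|}$ thus serves a packet of $E$ in one of the two
stages. This gives
\[
w'(s)\sum_{i\in E}\lambda_i\le\sum_{i\in E}\lambda_i-\mu_{|E|},
\]
and $w'(s)\le-\zeta$ by \eqref{eq:slack}. It follows that $w(T)=0$, so
$\|\mathcal X(xT)\|/x\to0$ almost surely. These ratios are uniformly bounded,
and so they also converge in mean.

\end{document}
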